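# A Short Proof of the Approximation Theorems for the Cimmino Algorithm with Inverse Strongly-Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2026 A. J. Zaslavski applied the Cimmino algorithm to a finite, consistent family of variational inequalities with inverse strongly-monotone mappings and fixed point problems with strongly quasi-nonexpansive mappings. He showed that, under summable errors, all but an explicitly bounded number of iterates are approximate solutions. He also showed that, under sufficiently small nonsummable errors, an approximate solution is reached within an explicit number of steps. We deduce both theorems, with better constants, from one estimate that holds for arbitrary errors. It comes from the triangle inequality, applied to a vector that records the current iterate together with all earlier residuals. Three slips in the published formulation are corrected as its own proofs require, and examples show that none can be left as printed.

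**Keywords:** Cimmino algorithm; computational error; Hilbert space; variational inequality

**MSC:** 47H05; 47H09

## 1. Introduction

W. Takahashi and M. Toyoda [1] gave a weakly convergent method for finding a fixed point of a nonexpansive mapping that also solves a variational inequality with an inverse strongly-monotone mapping. A. J. Zaslavski studied the approximate solutions produced by this method, first for exact iterates [2] and then under computational errors [3]. In [4] he treated finite families with a common solution by means of the Cimmino algorithm [5]. The main results of [4] are its Theorem 1, on summable errors, and its Theorem 2, on small nonsummable errors. For variational inequalities alone, the exact algorithm with constant parameters appears in [6].

The usual analysis of such inexact iterations has three stages. One bounds the iterates, uses this bound to estimate the error terms in the squared distance to a solution, and sums the resulting inequalities. The shortest versions known to us are [7, Proposition 3.4] and [8, Lemma 6], which concern averaged operators and summable errors. The proofs in [4] follow the same pattern, with two additions. The residuals are themselves inexact, which calls for further expansions of squares. For nonsummable errors, the bound on the iterates is obtained by an induction run together with the descent estimate.

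Here all of this is replaced by one use of the triangle inequality. We append the suitably scaled past residuals to the difference between the current iterate and a solution. An exact step does not increase the norm of this vector, and errors of size $\Delta_t$ move it by at most $3\Delta_t$. The resulting estimate (Lemma 2) controls the iterates and the computed residuals at once. It needs no preliminary bound on the iterates and no assumption on the size of the errors, so each theorem follows from it in a few lines. The only outside result we use is the variational inequality satisfied by the metric projection.

The facts about an exact step are known, and we prove them in full. Inequality (7) below, and the computation behind it, can be found in [9, Lemmas 2.8, 2.9 and 5.1], where the key step is credited to R. D. C. Monteiro and B. F. Svaiter. Inequality (8) slightly sharpens [4, Lemma 3]. Averaging by convexity is standard and is also used in [4]. Bounds of the same shape as Lemma 2 are known for inexact proximal gradient methods, where they are derived from a discrete Bihari lemma; see [10, Proposition 1] and [11, Lemma 3.4]. Our contribution is the direct treatment of the errors and the deduction of both theorems from it.

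We depart from the printed text of [4] in three places.

1. Inverse strong monotonicity is assumed on the set $U$ containing the iterates. It is written only for the constraint set in [4, (2)], but is used on $U$ in [4, Proposition 2].
2. In condition [4, (15)] we read $a\epsilon/4$ for $a/4$, as in the parallel condition [4, (51)].
3. In the cardinality bound of [4, Theorem 1] we read $ab^{-2}(2\alpha-b)$ for $b^{-2}(2\alpha-b)$, as at the end of its proof.

Section 6 shows that each printed version leads to a false statement. With these corrections, Theorems 1 and 2 below contain all assertions of the two theorems of [4]. The constants are compared in Remarks 1 and 2.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $U\subset H$ a nonempty closed convex set. Fix $\alpha,\bar c\in(0,1)$ and $0<a\le b<2\alpha$. The closed ball with center $z$ and radius $r$ is denoted by $B(z,r)$. The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ satisfies [12]

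$$\langle x-P_K(x),\ \xi-P_K(x)\rangle\le0,\qquad x\in H,\ \xi\in K. \tag{1}$$

Let $\mathcal L_1$ be a finite set of pairs $(F,K)$, where $K\subset U$ is nonempty, closed and convex, and $F:U\to H$ satisfies

$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|F(x)-F(y)\|^2,\qquad x,y\in U. \tag{2}$$

Let $\mathcal L_2$ be a finite set of mappings $T:U\to U$ such that

$$\|T(x)-z\|^2+\bar c\,\|x-T(x)\|^2\le\|x-z\|^2\quad\text{whenever } x,z\in U,\ T(z)=z. \tag{3}$$

We suppose that $\mathcal L=\mathcal L_1\cup\mathcal L_2\neq\emptyset$.

For $\epsilon\ge0$, let $\widehat S_\epsilon$ be the set of all $z\in U$ such that $\|z-T(z)\|\le\epsilon$ for every $T\in\mathcal L_2$ and, for every $(F,K)\in\mathcal L_1$,

$$B(z,\epsilon)\cap K\ne\emptyset,\qquad \langle F(z),\xi-z\rangle\ge-\epsilon\|\xi-z\|-\epsilon\quad\text{for all }\xi\in K.$$

These are the $\epsilon$-approximate common solutions of [4], and $S=\widehat S_0$ is the set of exact common solutions. As in [4], we assume that $M_0\ge1$, a point $u\in S$ and the starting point $x_0\in U$ satisfy

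$$\|x_0\|\le M_0,\qquad\|u\|\le M_0,\qquad\|F(u)\|\le M_0\quad\text{for all }(F,K)\in\mathcal L_1. \tag{4}$$

**The algorithm.** Fix $\widehat\Delta\in(0,1/\operatorname{Card}(\mathcal L)]$. At step $t\ge0$, choose weights $w_{t,j}\ge\widehat\Delta$, $j\in\mathcal L$, with sum $1$, and step sizes $\lambda_{t,j}\in[a,b]$, $j\in\mathcal L_1$. The exact images of $x_t$ are

$$y_{t,j}=\begin{cases}P_K(x_t-\lambda_{t,j}F(x_t)),& j=(F,K)\in\mathcal L_1,\\ T(x_t),& j=T\in\mathcal L_2.\end{cases}$$

Given an error level $\Delta_t\ge0$, the computed images $x_{t,j}\in H$ and the next iterate $x_{t+1}\in U$ are any points satisfying

$$\|x_{t,j}-y_{t,j}\|\le\Delta_t\quad(j\in\mathcal L),\qquad\Big\|x_{t+1}-\sum_{j\in\mathcal L}w_{t,j}x_{t,j}\Big\|\le\Delta_t. \tag{5}$$

Define the computed residual $r_t$ and the constants $c,\gamma\in(0,1)$ by

$$r_t=\max_{j\in\mathcal L}\|x_t-x_{t,j}\|,\qquad c=\min\Big\{\bar c,\ 1-\frac b{2\alpha}\Big\},\qquad\gamma=c\widehat\Delta. \tag{6}$$

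The assumptions of this section are in force throughout Sections 3–5.

## 3. Auxiliary Results

**Lemma 1.** *Let $(F,K)\in\mathcal L_1$, $x\in U$, $\lambda>0$, $y=P_K(x-\lambda F(x))$ and $p=x-y$. Then*

$$\|y-u\|^2+\Big(1-\frac\lambda{2\alpha}\Big)\|p\|^2\le\|x-u\|^2, \tag{7}$$

$$\langle F(x),\xi-x\rangle\ge-\|p\|\big(\lambda^{-1}\|\xi-x\|+\|F(x)\|\big),\qquad\xi\in K. \tag{8}$$

**Proof.** By (1),

$$\lambda\langle F(x),\xi-y\rangle\ge\langle p,\xi-y\rangle,\qquad\xi\in K. \tag{9}$$

Put $g=F(x)-F(u)$. Since $u\in S$ and $y\in K$, we have $\langle F(u),y-u\rangle\ge0$. Hence (9) with $\xi=u$, the identity $y-u=(x-u)-p$ and (2) give

$$\langle p,y-u\rangle\ge\lambda\langle g,y-u\rangle\ge\lambda\big(\alpha\|g\|^2-\|g\|\,\|p\|\big)\ge-\frac\lambda{4\alpha}\|p\|^2.$$

Inserting this into $\|x-u\|^2=\|y-u\|^2+2\langle p,y-u\rangle+\|p\|^2$ proves (7).

Next, write $\xi-y=(\xi-x)+p$ in (9). The right side is at least $-\|p\|\,\|\xi-x\|$, and the left side is at most $\lambda\langle F(x),\xi-x\rangle+\lambda\|F(x)\|\,\|p\|$. This proves (8). □

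The next lemma is the main estimate.

**Lemma 2.** *For every integer $n\ge0$,*

$$\Big(\|x_n-u\|^2+\gamma\sum_{t=0}^{n-1}r_t^2\Big)^{1/2}\le 2M_0+3\sum_{t=0}^{n-1}\Delta_t. \tag{10}$$

**Proof.** The left side of (10) is the norm of the vector

$$v_n=(x_n-u,\ \sqrt\gamma\,r_0,\dots,\sqrt\gamma\,r_{n-1})$$

in the Hilbert space $H\times\mathbb R^n$. Since $\|v_0\|\le2M_0$, it suffices to show that $\|v_{n+1}\|\le\|v_n\|+3\Delta_n$.

Without errors, step $n$ would produce the point $z=\sum_jw_{n,j}y_{n,j}$, the residual $\rho=\max_j\|x_n-y_{n,j}\|$ and the vector

$$v'=(z-u,\ \sqrt\gamma\,r_0,\dots,\sqrt\gamma\,r_{n-1},\ \sqrt\gamma\,\rho).$$

By the convexity of $\|\cdot\|^2$, the bound $w_{n,j}\ge\widehat\Delta$, (3) and (7),

$$\|z-u\|^2+\gamma\rho^2\le\sum_jw_{n,j}\big(\|y_{n,j}-u\|^2+c\|x_n-y_{n,j}\|^2\big)\le\|x_n-u\|^2.$$

Thus $\|v'\|\le\|v_n\|$. By (5), $\|x_{n+1}-z\|\le2\Delta_n$ and $|r_n-\rho|\le\Delta_n$, so $\|v_{n+1}-v'\|\le3\Delta_n$. The triangle inequality completes the proof. □

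**Lemma 3.** *Let $\epsilon,R>0$ and $0<2\epsilon_0\le\epsilon\min\{a,\ (M_0+R/\alpha)^{-1}\}$. If $\|x_t-u\|\le R$, $r_t\le\epsilon_0$ and $\Delta_t\le\epsilon_0$, then $x_t\in\widehat S_\epsilon$.*

**Proof.** By (5), $\|x_t-y_{t,j}\|\le2\epsilon_0\le\epsilon$ for all $j\in\mathcal L$. For $j=T$ this is the required condition. For $j=(F,K)$ it shows that $B(x_t,\epsilon)$ meets $K$. By (2), $F$ is $\alpha^{-1}$-Lipschitz, so $\|F(x_t)\|\le M_0+R/\alpha$. Now (8) gives $\langle F(x_t),\xi-x_t\rangle\ge-\epsilon\|\xi-x_t\|-\epsilon$ for all $\xi\in K$. □

## 4. Iterates with Summable Errors

For summable errors, the right side of (10) is bounded independently of $n$.

**Theorem 1.** *Let $\Delta=\sum_{t=0}^\infty\Delta_t<\infty$ and $\epsilon_0>0$. Then $\|x_t\|\le3M_0+3\Delta$ for all $t\ge0$, and*

$$\operatorname{Card}\{t\ge0:\ r_t>\epsilon_0\}\le\frac{(2M_0+3\Delta)^2}{\gamma\epsilon_0^2}. \tag{11}$$

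*If, in addition, $\epsilon>0$ and*

$$\epsilon_0\le\frac\epsilon4\min\Big\{a,\ \big(M_0+\alpha^{-1}(2M_0+2\Delta)\big)^{-1}\Big\}, \tag{12}$$

*then $x_t\in\widehat S_\epsilon$ whenever $r_t\le\epsilon_0$ and $\Delta_t\le\epsilon_0$.*

**Proof.** Put $R=2M_0+3\Delta$. By Lemma 2, $\|x_t-u\|\le R$ for all $t$, and $\gamma\sum_{t=0}^\infty r_t^2\le R^2$. This gives the bound on $\|x_t\|$ and (11). The last assertion follows from Lemma 3, because $M_0+R/\alpha\le2\big(M_0+\alpha^{-1}(2M_0+2\Delta)\big)$. □

**Remark 1.** Put $\sigma=ab^{-2}(2\alpha-b)$, and let $n_0$ be such that $\Delta_t\le\epsilon_0$ for $t\ge n_0$. The corrected Theorem 1 of [4] assumes (12) and makes three assertions:

- $\|x_t\|\le3M_0+4\Delta$ for all $t$;
- $x_t\in\widehat S_\epsilon$ if $t\ge n_0$ and $r_t\le\epsilon_0$;
- the cardinality in (11) is at most

$$n_0+\frac{4\big((2M_0+2\Delta)^2+2\Delta(28M_0+20\Delta+3)\big)}{\widehat\Delta\,\epsilon_0^2\min\{\bar c,\sigma\}}. \tag{13}$$

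The first two are contained in Theorem 1. For the third, let $s=(2\alpha-b)/b\ge\sigma$. Then $1-b/(2\alpha)=s/(1+s)\ge\frac12\min\{1,\sigma\}$, and so

$$\gamma\ge\widehat\Delta\min\{\bar c,\ 1/2,\ \sigma/2\}\ge\tfrac12\widehat\Delta\min\{\bar c,\sigma\}. \tag{14}$$

Since $2(2M_0+3\Delta)^2$ is less than the numerator in (13), the bound (11) is smaller than (13), even without the term $n_0$.

## 5. Iterates with Nonsummable Errors

For errors that are only uniformly small, we apply (10) at the first index at which the residual is small.

**Theorem 2.** *Let $\epsilon_0\in(0,1]$ and $\Delta_t\le\delta\le\gamma\epsilon_0^2/(30M_0)$ for all $t\ge0$. Then there is an integer $q$ with $0\le q\le8M_0^2/(\gamma\epsilon_0^2)$ such that*

$$\|x_q\|\le3M_0,\qquad r_q\le\epsilon_0. \tag{15}$$

*If, in addition, $\epsilon>0$ and*

$$\epsilon_0\le\frac\epsilon4\min\big\{a,\ (M_0+1)^{-1}(1+4\alpha^{-1})^{-1}\big\}, \tag{16}$$

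*then $x_q\in\widehat S_\epsilon$ for every integer $q\ge0$ satisfying (15).*

**Proof.** Put $\eta=\gamma\epsilon_0^2\le1$ and $N=\lfloor8M_0^2/\eta\rfloor+1\le9M_0^2/\eta$. Let $q\ge0$ be the least integer such that $r_q\le\epsilon_0$ or $q=N$. Then $r_t>\epsilon_0$ for $t<q$, and $q\delta\le N\delta\le M_0/3$. By Lemma 2,

$$\|x_q-u\|^2+q\eta\le(2M_0+3q\delta)^2\le4M_0^2+15M_0q\delta\le4M_0^2+\frac{q\eta}2.$$

Hence $\|x_q-u\|\le2M_0$ and $q\le8M_0^2/\eta<N$. Together with (4) and the choice of $q$, this gives (15). The last assertion is Lemma 3 with $R=4M_0$, since $\delta\le\epsilon_0$. □

**Remark 2.** Theorem 2 of [4] assumes $\epsilon\le1$, strict inequality in (16), and

$$\delta\le\frac{\widehat\Delta\,\epsilon_0^2\min\{\bar c,\sigma\}}{16(18M_0+5)},\qquad n_0>\frac{16M_0^2}{\widehat\Delta\,\epsilon_0^2\min\{\bar c,\ 1/4,\ \sigma/4\}}.$$

It asserts that (15) holds for some $q\in[0,n_0]$, and that (15) implies $x_q\in\widehat S_\epsilon$. Under these assumptions $\epsilon_0<1$, and (14) gives $\delta\le\gamma\epsilon_0^2/(144M_0)$ and $n_0>16M_0^2/(\gamma\epsilon_0^2)$. Thus Theorem 2 yields both assertions, with $q<n_0/2$.

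## 6. Examples

These examples justify the three corrections listed in the Introduction. They are not used in the proofs. In all of them,

$$U=H,\quad\mathcal L_1=\{(F,K)\},\quad\mathcal L_2=\emptyset,\quad u=0,\quad M_0=2,$$

$$\widehat\Delta=1,\quad\bar c=1/2,\quad a=b=10^{-4},\quad\epsilon=1/8.$$

Unless stated otherwise, $\Delta_t=2^{-t-1}\epsilon_0$ with $\epsilon_0\in(0,1/4)$. Then $\Delta<1$, and we may take $n_0=1$ in Remark 1.

**Example 1** (inequality (2) is needed outside $K$). Let $H=\mathbb R$, $K=\{0\}$, $\alpha=1/2$, $F(0)=0$ and $F(x)=1/x$ for $x\ne0$. Then (2) holds on $K$. No $x\neq0$ lies in $\widehat S_\epsilon$, since this would require both $|x|\le1/8$ and $-1\ge-(|x|+1)/8$.

The points $x_0=1$, $x_{t,j}=0$, $x_{t+1}=\Delta_t$ satisfy (5), and $r_t\le\epsilon_0$ for $t\ge1$. Yet no iterate lies in $\widehat S_\epsilon$, however small $\epsilon_0$ is. The same happens for constant errors $\Delta_t=\delta\in(0,\epsilon_0]$. So both theorems fail if (2) is assumed only on $K$.

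**Example 2** (the condition $\epsilon_0\le a/4$ is not enough). Let $H=K=\mathbb R$, $F(x)=x$, $\alpha=1/2$ and $\epsilon_0=a/4$. The printed condition [4, (15)] is

$$\epsilon_0\le\min\Big\{\frac a4,\ \frac\epsilon4\big(M_0+\alpha^{-1}(2M_0+2\Delta)\big)^{-1}\Big\}.$$

It holds, because the second entry is at least $1/448$. The exact iterates starting at $x_0=1/4$ have $x_1=(1-a)/4$ and $r_1=ax_1\le\epsilon_0$. However, $x_1\notin\widehat S_\epsilon=[-1/8,1/8]$.

**Example 3** (the factor $a$ in $\sigma$ is needed). Let $H=K=\mathbb C$, regarded as a real Hilbert space, let $2\alpha=a+a^2$, and let $\epsilon_0$ satisfy (12). Choose $\omega\in\mathbb C$ with $|\omega|=2\epsilon_0$ and $2\operatorname{Re}\omega=(1+a)|\omega|^2$. Then $F(x)=\omega x/a$ satisfies (2) with equality.

The exact iterates starting at $x_0=1$ are $x_t=(1-\omega)^t$, and $|1-\omega|^2=1-4a\epsilon_0^2$. By Bernoulli's inequality,

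$$r_t^2=4\epsilon_0^2(1-4a\epsilon_0^2)^t\ge4\epsilon_0^2(1-4a\epsilon_0^2t)>\epsilon_0^2\quad\text{for }0\le t<\frac3{16a\epsilon_0^2}.$$

So the cardinality in (11) is at least $1875\,\epsilon_0^{-2}$. The printed bound of [4] is (13) with $\sigma$ replaced by $b^{-2}(2\alpha-b)=1$. It is at most $1+1552\,\epsilon_0^{-2}$, and therefore fails.

## References

Where an arXiv number is given, statement numbers refer to that version.

1. Takahashi, W.; Toyoda, M. Weak convergence theorems for nonexpansive mappings and monotone mappings. *J. Optim. Theory Appl.* **2003**, *118*, 417–428.
2. Zaslavski, A.J. Approximate common solutions for a family of inverse strongly-monotone mappings. *Axioms* **2025**, *14*, 893.
3. Zaslavski, A.J. Solving of a variational inequality problem under the presence of computational errors. *Mathematics* **2026**, *14*, 664.
4. Zaslavski, A.J. The Cimmino algorithm for inverse strongly-monotone mappings. *Axioms* **2026**, published 1 May 2026.
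5. Cimmino, G. Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari. *Ric. Sci. Progr. Tecn. Econom. Naz.* **1938**, *1*, 326–333.
6. Censor, Y.; Gibali, A.; Reich, S. A von Neumann alternating method for finding common solutions to variational inequalities. *Nonlinear Anal.* **2012**, *75*, 4596–4603; arXiv:1202.0611.
7. Combettes, P.L.; Yamada, I. Compositions and convex combinations of averaged nonexpansive operators. *J. Math. Anal. Appl.* **2015**, *425*, 55–70; arXiv:1407.5100.
8. Liang, J.; Fadili, J.; Peyré, G. Convergence rates with inexact non-expansive operators. *Math. Program.* **2016**, *159*, 403–434; arXiv:1404.4837.
9. Svaiter, B.F. A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method. *J. Optim. Theory Appl.* **2014**, *162*, 133–153; arXiv:1204.1353.
10. Schmidt, M.; Le Roux, N.; Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *arXiv* **2011**, arXiv:1109.2415.
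11. Salzo, S. The iterates of FISTA converge even under inexact computations and stochastic gradients. *arXiv* **2025**, arXiv:2511.12665.
12. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
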